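# A Short Proof of the Regret Bound for Generalized Low-Rank Matrix Contextual Bandits with Graph Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix contextual bandits describe sequential decisions whose rewards depend on an unknown low-rank matrix. Wang et al. (2025) added a similarity graph to this model and stated the regret bound $\tilde{\mathcal O}(\zeta\sqrt{d_1d_2\gamma rT}/c_r)$ for their two-stage algorithm GG-ESTT. We give a shorter proof. One optimality condition replaces the decomposition of an atomic norm, one matrix identity replaces singular subspace perturbation theory, and Hadamard's inequality replaces an extremal problem for determinants. The argument also supplies steps missing from the original analysis. After retuning, it reduces the factor $\sqrt r/c_r$ to its square root.

## 1. Introduction

A bandit algorithm must learn from the rewards of its own decisions. When a decision pairs a user with an item, its features form a matrix, and the unknown parameter is often of low rank. A graph may also indicate which decisions are alike. The algorithm GG-ESTT of Wang et al. (2025) uses both kinds of structure. It first estimates the singular subspaces of the parameter by random exploration. It then runs an upper confidence bound (UCB) rule that heavily penalizes the complementary block. Their main result, Theorem 4 there, bounds the regret of this procedure.

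Their proof uses fourteen lemmas, several of them imported. Much of it serves to recover the parameter in Frobenius norm and to bound angles between subspaces, but the regret bound needs neither. Our contributions are the following.

1. Methodologically, we reduce three major steps to a few lines each. A subgradient bound gives the estimation error in operator norm, with no use of decomposability or of the rank. The identity $\Theta=\Theta\Theta^+\Theta$ converts this error into the one quantity that the second stage needs. Hadamard's inequality then bounds the log-determinant.

2. Theoretically, we obtain the stated rate for the same algorithm, with either form of its penalty and for a wider range of $\zeta$. We also justify three steps that the original takes for granted or imports: dropping a term of order $(d_1+d_2)r\sqrt T$, reusing the exploration data, and applying bounds on the link at the fitted values. The printed theorem needs some corrections, which Section 4.4 lists.

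### 1.1. Related Literature

**1.1.1. Low-Rank Matrix Bandits.** The two-stage scheme is due to Jun et al. (2019) and was extended by Lu et al. (2021). Kang et al. (2022) introduced the Stein-type first stage and the analysis that Wang et al. follow. Xue et al. (2026) retain that first stage and a subspace perturbation step. Jang et al. (2024) work in operator norm with a different estimator, and Liu et al. (2026) combine Stein estimators with greedy selection for unknown links.

**1.1.2. Bandits with Graph Information.** Kocák et al. (2020) bound the log-determinant in Laplacian-regularized bandits by showing that an extremal design is aligned with eigenvectors. Wang et al. extend that argument and take their weighted atomic norm from Rao et al. (2015).

Each of our shortcuts has a precedent. Operator-norm bounds for the unweighted nuclear-norm estimator appear in Koltchinskii et al. (2011). Corollary 1 is a variant of a curvature estimate of Wei et al. (2016), and its first step is a projection bound of the kind studied by Luo et al. (2021). Splitting a log-determinant into a head and a trace-controlled tail is familiar from Vakili et al. (2021). The Gaussian mixture and the final summation come from Abbasi-Yadkori et al. (2011). Localizing the likelihood estimator through exploration follows Li et al. (2017) and Kang et al. (2022). Our contribution is to combine these ideas into a direct analysis of GG-ESTT.

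### 1.2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|x\|_W^2=x^\top Wx$. The pseudoinverse of $\Theta$ is $\Theta^+$. For $\delta\in(0,1)$, put
$$D=d_1d_2,\qquad k=(d_1+d_2-r)r\le D,\qquad \ell=\log\frac{2(d_1+d_2)}{\delta}>1 .$$

**Definition 1 (Truncation).** Let $\psi(u)=\operatorname{sgn}(u)\log(1+|u|+u^2/2)$ act on symmetric matrices through their eigenvalues. For $Y\in\mathbb R^{d_1\times d_2}$ and $\nu>0$, the matrix $\psi_\nu(Y)$ is the upper right block of $\nu^{-1}\psi\begin{pmatrix}0&\nu Y\\ \nu Y^\top&0\end{pmatrix}$.

We cite three general probability inequalities.

**Fact 1 (Minsker 2018, Corollary 3.1).** If $Y_1,\dots,Y_N$ are i.i.d. copies of $Y$ and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le v$, then
$$\mathbb P\Big(\Big\|\tfrac1N\textstyle\sum_i\psi_\nu(Y_i)-\mathbb EY\Big\|\ge u\Big)\le 2(d_1+d_2)e^{-\nu Nu+\nu^2Nv/2}.$$

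**Fact 2 (Tropp 2012, Theorem 1.1).** If $x_1,\dots,x_N\in\mathbb R^D$ are i.i.d., $\|x_i\|\le1$ and $\mathbb Ex_ix_i^\top\succeq aI$, then $\sum_ix_ix_i^\top\succeq(Na/2)I$ with probability at least $1-De^{-Na/8}$.

**Fact 3 (Ville's inequality).** The probability that a nonnegative supermartingale ever exceeds $a$ times its initial value is at most $1/a$.

### 1.3. Organization of This Paper

Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

In round $t$, the learner chooses $X_t$ from a compact set $\mathcal X\subset\mathbb R^{d_1\times d_2}$ and observes
$$y_t=\mu(\langle X_t,\Theta^*\rangle)+\epsilon_t .$$
Here $\mu=b'$, where $b$ is the log-partition function of an exponential family, smooth and convex on $\mathbb R$. Given the past and the action, $\epsilon_t$ is centered and $\omega$-sub-Gaussian. The matrix $\Theta^*$ has rank $r$, and its $r$-th singular value is at least $c_r>0$. The regret is
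$$R_T=\sum_{t=1}^T\Big[\max_{X\in\mathcal X}\mu(\langle X,\Theta^*\rangle)-\mu(\langle X_t,\Theta^*\rangle)\Big].$$
We write $x=\operatorname{vec}X$ and $\theta^*=\operatorname{vec}\Theta^*$.

A graph on $n$ actions is given. Its Laplacian is $L$, and the rows of $\widetilde X$ are its vectorized actions.

## 3. Method

This section restates GG-ESTT. We omit its orthogonal change of coordinates, which does not affect the chosen actions.

### 3.1. Subspace Estimation

For $T_1$ rounds, draw actions independently from a distribution $\mathbb D$ on $\mathcal X$ with entrywise densities $p_{ij}$ and score $S(X)_{ij}=-p_{ij}'(X_{ij})/p_{ij}(X_{ij})$. Compute
$$M=\frac1{T_1}\sum_{i\le T_1}\psi_\nu(y_iS(X_i)),\qquad \widehat\Theta=\arg\min_\Theta\ \|\Theta-M\|_F^2+\beta\,\Omega(\Theta).\tag{1}$$
Wang et al. treat the following two penalties as interchangeable:
$$\Omega_1(\Theta)=\lambda\|\Theta\|_*+\|\operatorname{vec}\Theta\|_Q^2,\qquad \Omega_2(\Theta)=\|A^{-1}\Theta B^{-\top}\|_* .$$
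The second is their atomic norm. We allow either one and need no relation between them.

Here $Q=a_\mu\alpha\widetilde X^\top L\widetilde X$, where $a_\mu>0$, $0<\lambda\le1$ and $0\le\alpha\le\frac{1-\lambda}{4a_\mu n(n-1)}$. Their weights satisfy $(BB^\top)^{-1}=\lambda I$ and $I\otimes(AA^\top)^{-1}=\lambda I+2(H^\top\otimes I)Q(H\otimes I)$ for a matrix $H$ with $\|H\|\le1$. For actions in the Frobenius unit ball, $\|\widetilde X\|^2\le n$. Since also $\|L\|\le2(n-1)$,
$$0\preceq Q\preceq\tfrac{1-\lambda}{2}I,\qquad \|A^{-1}\|\le1,\qquad\|B^{-1}\|\le1 .\tag{2}$$
We use nothing else about the graph or the weights.

Take a full SVD of $\widehat\Theta$, and let $\widehat U_\perp,\widehat V_\perp$ hold the left and right singular vectors after the first $r$. Let $P$ be the orthogonal projection on $\mathbb R^D$ corresponding to $X\mapsto\widehat U_\perp\widehat U_\perp^\top X\widehat V_\perp\widehat V_\perp^\top$. Its kernel has dimension $k$.

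### 3.2. Action Selection

Fix any $\lambda_2>0$. With $c_\mu,k_\mu$ from Assumption 3 below, define
$$\Lambda=\lambda_2(I-P)+\lambda_\perp P,\qquad V=\frac{\Lambda+Q}{c_\mu},$$
$$G_t=\sum_{i\le t}x_ix_i^\top,\qquad V_t=V+G_t,\qquad\Gamma_t=\log\frac{\det V_t}{\det V}.$$
The sums include the exploration rounds. For $T_1\le t<T$, let $\hat\theta_t$ minimize
$$F_t(\theta)=\sum_{i\le t}\big[b(x_i^\top\theta)-y_ix_i^\top\theta\big]+\tfrac12\|\theta\|_{\Lambda+Q}^2$$
over $\mathbb R^D$. The next action maximizes $\mu(x^\top\hat\theta_t)+w_t(x)$, where
$$w_t(x)=\frac{k_\mu}{c_\mu}e_t\|x\|_{V_t^{-1}},\qquad e_t=\omega\sqrt{\Gamma_t+2\log(1/\delta)}+\sqrt{c_\mu}\big(\sqrt{\lambda_2}+\sqrt{\lambda_\perp}\,\tau+1\big).$$

## 4. Theory

We first bound the penalized part $P\theta^*$ of the parameter. We then show that $w_t$ is a valid confidence width, and finally we sum the widths.

### 4.1. Assumptions

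**Assumption 1 (Exploration).** Under $\mathbb D$, the entries are independent, their densities are absolutely continuous on $\mathbb R$, and $\mathbb ES(X)_{ij}^2\le\gamma$.

**Assumption 2 (Boundedness).** $\|\Theta^*\|_F\le1$, and $\|X\|_F\le1$ on $\mathcal X$.

**Assumption 3 (Link).** $0<c_\mu\le\mu'\le k_\mu$ on $[-1,1]$.

These are the assumptions of Wang et al., with the conditions behind their use of Stein's identity made explicit. Such conditions cannot simply be omitted. A uniform density gives $M=0$, and identical entries make $M$ a multiple of the all-ones matrix, whatever $\Theta^*$ is.

Let $\zeta_0=(c_r/\sqrt r)^{1/2}$, which is at most $1$ by Assumption 2. Fix any $\zeta\ge\zeta_0$ and put
$$K=\frac{\zeta\sqrt{D\gamma r}}{c_r}=\frac{\zeta\sqrt{D\gamma}}{\zeta_0^2},\qquad \ell_T=\log\Big(1+\frac{c_\mu T}{\lambda_2}\Big),$$
$$\sigma^2=4\omega^2+(|\mu(0)|+k_\mu)^2,\qquad\eta=\sqrt{\frac{2\sigma^2D\gamma\ell}{T_1}} .$$
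The tuning follows Wang et al.:
$$\begin{gathered}K\sqrt T\le T_1\le2K\sqrt T,\qquad \lambda_\perp=\frac{c_\mu T}{k\ell_T},\qquad\tau=\frac{c_1K^2\ell}{T_1},\\ \beta=4\zeta\eta,\qquad \nu=\sqrt{\frac{2\ell}{\sigma^2\gamma T_1\max\{d_1,d_2\}}}.\end{gathered}\tag{3}$$

Assumptions 1–3 and (3) are in force throughout. The letter $C$ denotes constants that depend only on $\omega,\mu,c_\mu,k_\mu,\lambda_2$ and may change from line to line. The constant $c_1$ is sufficiently large in terms of the same quantities. It is fixed at (8), after which $C$ may depend on it.

The regret bound is trivial for short horizons, so in Sections 4.2 and 4.3 we assume
$$\sqrt T\ge16K\ell .\tag{4}$$

### 4.2. Error Bound for Subspace Estimation

Let $\mu^*=\mathbb E_{X\sim\mathbb D}\,\mu'(\langle X,\Theta^*\rangle)\in[c_\mu,k_\mu]$ and $m=T_1/(2\gamma)$.

**Lemma 1 (Exploration).** *We have $K\ge\sqrt{D\gamma}\ge D$ and $m\ge1$. The event*
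$$\mathcal E=\big\{\|M-\mu^*\Theta^*\|_F\le2\eta,\ \ G_{T_1}\succeq mI\big\}$$
*has probability at least $1-\delta/2$.*

**Theorem 1 (Estimation Error).** *On $\mathcal E$, either penalty gives $\|\widehat\Theta-\mu^*\Theta^*\|\le C(1+\zeta)\eta$.*

The penalized part of the parameter is quadratic in this error.

**Corollary 1 (The Penalized Block).** *On $\mathcal E$,*
$$\|P\theta^*\|\le\frac{4\sqrt r}{c_\mu^2c_r}\,\|\widehat\Theta-\mu^*\Theta^*\|^2\le\frac\tau4 .$$

### 4.3. Analysis of Action Selection

**Lemma 2 (Determinant).** *For every sequence of actions and all $t\le T$, we have $\Gamma_t\le2k\ell_T$.*

The matrix $V$ depends on the exploration rewards, and $F_t$ uses those rewards again. The usual self-normalized bound, which requires a regularizer fixed in advance, therefore does not apply directly. Put
$$s_t=\sum_{i\le t}\epsilon_ix_i,\qquad h=\frac{K\ell}{\sqrt{k\ell_T}} .$$

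**Lemma 3 (Noise).** *There is an event $\mathcal E'\subset\mathcal E$ of probability at least $1-\delta$ on which $\|s_t\|_{V_t^{-1}}\le\omega\sqrt{\Gamma_t}+Ch$ for all $T_1\le t\le T$.*

The original proof uses the following property without verifying it.

> **(L)** For every action $x$, every $t$, and every $\theta$ on the segment from $\theta^*$ to $\hat\theta_t$, we have $c_\mu\le\mu'(x^\top\theta)\le k_\mu$.

Property (L) is automatic if the bounds of Assumption 3 hold on all of $\mathbb R$. We also cover the case where it fails, as it may for the logistic link.

**Theorem 2 (Confidence Width).** *Suppose that (L) holds, or that $\sqrt T\ge C_0\gamma K\ell^2\ell_T^3$ for a sufficiently large constant $C_0$. Then on $\mathcal E'$, for all actions $x$ and all $T_1\le t<T$,*
$$|\mu(x^\top\hat\theta_t)-\mu(x^\top\theta^*)|\le w_t(x).$$

### 4.4. Overall Regret Bound

**Theorem 3 (Overall Regret).** *Under Assumptions 1–3, run GG-ESTT with either penalty, any $\zeta\ge\zeta_0$, and the tuning (3). For every $T$, with probability at least $1-\delta$,*
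$$R_T\le C(K\ell+k\ell_T)\sqrt T+R_0\le C(\ell+\ell_T)\frac{\zeta\sqrt{d_1d_2\gamma rT}}{c_r}+R_0 ,$$
*where $R_0=0$ when (L) holds and $R_0=C\gamma^2K^2\ell^4\ell_T^6$ otherwise.*

This is the bound $\tilde{\mathcal O}(\zeta\sqrt{d_1d_2\gamma rT}/c_r)$ of Wang et al. The term $R_0$ arises only in the case that their proof does not treat. It is polylogarithmic in $T$ but polynomial in $K$ and $\gamma$, and we do not claim that it is necessary. Four further points relate Theorem 3 to the printed statement.

- **Exploration length.** They write only $T_1\ge K\sqrt T$. Their last step also needs $T_1$ to be of this order, and $T_1=T$ gives linear regret.
- **The constant $c_1$.** We leave it unspecified, as their Corollary 1 does. It must absorb a factor $(\mu^*)^{-2}$ that the corollary omits.
- **The penalty level.** We include the multiplier $\beta$, as in the program that their proof analyzes. They also display a program without $\beta$ and call it equivalent. For that program with a fixed $\lambda$, the regret claim is false (Appendix F).
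- **The factor $\zeta$.** They define $\zeta=\|A\|\|B\|$ and assert that $\zeta\le1$, but (2) forces $\|A\|\|B\|\ge1$. Theorem 3 covers their value as well as every value in $[\zeta_0,1]$. The choice $\zeta=\zeta_0$ gives the leading term $\tilde{\mathcal O}\big(r^{1/4}\sqrt{d_1d_2\gamma T/c_r}\big)$.

## 5. Conclusion

The regret of GG-ESTT can be bounded without a Frobenius recovery theorem, subspace angles or extremal designs. The graph enters only through (2), so the bound shows that graph regularization at this strength is harmless. Showing that it helps would require a different argument.

# Supplemental Material

## Appendix A. Proof of Lemma 1

Write $S=S(X)$. Integration by parts in each entry gives Stein's identity, $\mathbb E[f(X)S]=\mathbb E\nabla f(X)$ for $f\in C^1$. In particular, $\mathbb ES=0$ and $\mathbb E[yS]=\mu^*\Theta^*$.

The entries of $S$ are independent and centered. For $\|Z\|_F=1$, the Cramér–Rao argument therefore gives
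$$1=\big(\mathbb E\langle X,Z\rangle\langle S,Z\rangle\big)^2\le\gamma\,\mathbb E\langle X,Z\rangle^2 .$$
Thus $\mathbb Exx^\top\succeq I/\gamma$, and taking traces yields $\gamma\ge D$. Since $\zeta\ge\zeta_0^2$, we get $K\ge\sqrt{D\gamma}\ge D$, whatever the horizon.

By (4), $T_1\ge16D\gamma\ell$, so $m\ge1$ and $\eta\le\sigma$. By Fact 2, the bound $G_{T_1}\succeq mI$ fails with probability at most $De^{-2\ell}\le\delta/4$.

Finally, $\mathbb E[y^2\mid X]\le\sigma^2$, $\mathbb ESS^\top\preceq d_2\gamma I$ and $\mathbb ES^\top S\preceq d_1\gamma I$. Apply Fact 1 with $v=\sigma^2\gamma\max\{d_1,d_2\}$ and $u=2\eta/\sqrt{\min\{d_1,d_2\}}$. The exponent equals $-3\ell$, so the failure probability is at most $\delta/4$. The claim follows from $\|\cdot\|_F\le\sqrt{\min\{d_1,d_2\}}\,\|\cdot\|$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Optimality in (1) says that $2(M-\widehat\Theta)/\beta$ is a subgradient of $\Omega$ at $\widehat\Theta$. Every subgradient $Z$ of the nuclear norm has $\|Z\|\le1$. We apply (2) to each penalty.

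- A subgradient of $\Omega_2$ has the form $A^{-\top}ZB^{-1}$, so its operator norm is at most $1$.
- A subgradient of $\Omega_1$ has the form $\lambda Z+2\operatorname{vec}^{-1}(Q\operatorname{vec}\widehat\Theta)$, so its operator norm is at most $1+\|\widehat\Theta\|_F$. Comparison with $\Theta=0$ in (1) gives $\|\widehat\Theta\|_F\le2\|M\|_F\le2(k_\mu+2\sigma)$.

In both cases $\|\widehat\Theta-M\|\le C\beta=4C\zeta\eta$. Adding $\|M-\mu^*\Theta^*\|\le2\eta$ finishes the proof. ∎

**Proof of Corollary 1.** Let $\varepsilon=\|\widehat\Theta-\mu^*\Theta^*\|$. The number $\|\widehat U_\perp^\top\widehat\Theta\|$ is the $(r+1)$-st singular value of $\widehat\Theta$, which is at most $\varepsilon$ because $\Theta^*$ has rank $r$. Hence $\|\widehat U_\perp^\top\Theta^*\|\le2\varepsilon/c_\mu$, and likewise $\|\Theta^*\widehat V_\perp\|\le2\varepsilon/c_\mu$. Therefore
$$\|P\theta^*\|=\big\|(\widehat U_\perp^\top\Theta^*)(\Theta^*)^+(\Theta^*\widehat V_\perp)\big\|_F\le\frac{4\varepsilon^2}{c_\mu^2}\,\|(\Theta^*)^+\|_F\le\frac{4\sqrt r\,\varepsilon^2}{c_\mu^2c_r}.$$
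We have $\sqrt r/c_r=\zeta_0^{-2}$ and $1+\zeta\le2\zeta/\zeta_0$. By Theorem 1, the right side is at most $CK^2\ell/T_1$, which is at most $\tau/4$ once $c_1\ge4C$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Use an orthonormal basis in which $P$, and hence $\Lambda$, is diagonal. By $V\succeq\Lambda/c_\mu$, Hadamard's inequality and $\operatorname{tr}G_t\le T$,
$$\Gamma_t\le\log\det\big(I+c_\mu\Lambda^{-1/2}G_t\Lambda^{-1/2}\big)\le\sum_j\log\Big(1+\frac{c_\mu(G_t)_{jj}}{\Lambda_{jj}}\Big)\le k\ell_T+\frac{c_\mu T}{\lambda_\perp}=2k\ell_T .\qquad∎$$

**Proof of Lemma 3.** Regard all exploration actions as drawn at time $0$. For a matrix $W\succ0$ known at time $t_0$, set
$$\Phi_t(W)=\omega^{-2}\|s_t\|^2_{(W+G_t)^{-1}}-\log\frac{\det(W+G_t)}{\det W}.$$
Completing the square shows that $e^{\Phi_t(W)/2}$ is the average of $\exp(u^\top s_t/\omega-\|u\|_{G_t}^2/2)$ over $u\sim N(0,W^{-1})$. Given the history at time $t_0$, it is therefore a supermartingale for $t\ge t_0$. By Fact 3, except with probability $e^{-\ell}\le\delta/4$,
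$$\Phi_t(W)\le\Phi_{t_0}(W)+2\ell\qquad\text{for all }t\ge t_0.\tag{5}$$
Let $\mathcal E'$ be the part of $\mathcal E$ on which (5) holds both for $(t_0,W)=(0,G_{T_1})$ and for $(t_0,W)=(T_1,V)$. Its probability is at least $1-\delta$.

The first choice gives
$$\omega^{-2}\|s_{T_1}\|^2_{V_{T_1}^{-1}}\le\omega^{-2}\|s_{T_1}\|^2_{G_{T_1}^{-1}}\le2D\log2+4\ell\le6K\ell.\tag{6}$$

Restricting $V$ to $\ker P$ shows that it has $k$ eigenvalues at most $(\lambda_2+1)/c_\mu$. Also $G_{T_1}\succeq mI$ and $m^2\ge T/(4\gamma)$. Using $(1+a)^2\ge1+a^2$ for $a\ge0$, we get
$$\Gamma_{T_1}\ge k\log\Big(1+\frac{c_\mu m}{\lambda_2+1}\Big)\ge\frac k2\big(\ell_T-\log(C\gamma)\big)\ge\frac{k\ell_T}2-CK\ell .\tag{7}$$
The last step uses $k\log\gamma\le D\log D+D\log(\gamma/D)\le2D\ell+2\sqrt{D\gamma}\le4K\ell$.

Insert (6) and (7) into (5) with the second choice. Since $K\ell=h\sqrt{k\ell_T}$,
$$\omega^{-2}\|s_t\|^2_{V_t^{-1}}-\Gamma_t\le Ch\sqrt{k\ell_T}-\frac{k\ell_T}2\le\frac{C^2h^2}2 .\qquad∎$$

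## Appendix D. Proof of Theorem 2

Put $\xi=\sqrt{c_\mu\lambda_\perp}\,\tau$. By (3), $c_\mu c_1h/2\le\xi\le c_\mu c_1h$.

We have $\nabla F_t(\theta^*)=c_\mu V\theta^*-s_t$. By $V_t\succeq V$, (2) and Corollary 1,
$$\|c_\mu V\theta^*\|_{V_t^{-1}}\le\sqrt{c_\mu}\,\|\theta^*\|_{\Lambda+Q}\le\sqrt{c_\mu}(\sqrt{\lambda_2}+1)+\xi/4 .$$
Fix $c_1$ large enough for Corollary 1 and for the term $Ch$ in Lemma 3 to be at most $\xi/4$. Then
$$g_t:=\|\nabla F_t(\theta^*)\|_{V_t^{-1}}\le e_t-\xi/2 .\tag{8}$$
Lemma 2 and the inequalities $1\le\sqrt\ell\le\sqrt{K\ell}\le\sqrt{k\ell_T}+h$ also give
$$e_t\le C\big(\sqrt{k\ell_T}+h\big).\tag{9}$$

Let $\theta$ lie on the segment from $\theta^*$ to $\hat\theta_t$. Suppose that $\mu'\ge c$ between $x^\top\theta^*$ and $x^\top\theta$ for all actions $x$, where $0<c\le c_\mu$. Then $\nabla^2F_t\succeq cV_t$ between $\theta^*$ and $\theta$. Since $F_t$ is convex and is minimized at $\hat\theta_t$,
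$$0\ge\langle\nabla F_t(\theta),\theta-\theta^*\rangle\ge c\|\theta-\theta^*\|_{V_t}^2-g_t\|\theta-\theta^*\|_{V_t}.$$
Hence
$$\|\theta-\theta^*\|_{V_t}\le g_t/c.\tag{10}$$

**Case 1: (L) holds.** Take $\theta=\hat\theta_t$ and $c=c_\mu$. The Cauchy–Schwarz inequality gives
$$|\mu(x^\top\hat\theta_t)-\mu(x^\top\theta^*)|\le\frac{k_\mu}{c_\mu}g_t\|x\|_{V_t^{-1}}\le w_t(x).$$

**Case 2: $\sqrt T\ge C_0\gamma K\ell^2\ell_T^3$.** Since $k\le K\ell$ and $\ell_T\ge1/C$, (9) gives $e_t\le C\ell_Th$. By (8), $g_t\le(1-1/(C\ell_T))e_t$.

As $\mu'$ is Lipschitz on $[-2,2]$, we can choose $\rho=1/(C'\ell_T)\le1$, with $C'$ a large constant, so that $\mu'$ has bounds $c'\le\mu'\le k'$ on $[-1-\rho,1+\rho]$ satisfying
$$\frac{c_\mu}2\le c'\le c_\mu,\qquad\frac{k'}{c'}g_t\le\frac{k_\mu}{c_\mu}e_t .$$
If $\|\hat\theta_t-\theta^*\|>\rho$, apply (10) to the point of the segment at distance $\rho$ from $\theta^*$. Because $V_t\succeq mI$,
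$$\rho^2\le\frac{4e_t^2}{c_\mu^2m}\le\frac{C\gamma K\ell^2\ell_T}{\sqrt T}\le\frac{C}{C_0\ell_T^2},$$
which is false for large $C_0$. Thus $\|\hat\theta_t-\theta^*\|\le\rho$, and the argument of Case 1 applies with $c'$ and $k'$. ∎

## Appendix E. Proof of Theorem 3

Each round costs at most $2k_\mu$. If (4) fails, then $R_T\le2k_\mu T\le32k_\mu K\ell\sqrt T$. If neither hypothesis of Theorem 2 holds, then $R_T\le2k_\mu T\le R_0$.

Otherwise, work on $\mathcal E'$. By Theorem 2 and the selection rule, round $t+1>T_1$ costs at most $2w_t(x_{t+1})$. Put $u_t=\|x_{t+1}\|^2_{V_t^{-1}}\le1/m\le1$. Then
$$u_t\le2\log(1+u_t)=2(\Gamma_{t+1}-\Gamma_t),$$
so $\sum_tu_t\le4k\ell_T$ by Lemma 2. The Cauchy–Schwarz inequality and (9) now give
$$R_T\le2k_\mu T_1+C\big(\sqrt{k\ell_T}+h\big)\sqrt{k\ell_TT}\le C(K\ell+k\ell_T)\sqrt T .$$
The second inequality of the theorem follows from $k\le D\le K$. ∎

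## Appendix F. Why the Penalty Must Be Scaled

This example is not used above. Take $d_1=d_2=2$, $r=1$, $\mu(z)=z$, standard Gaussian noise, $c_\mu=k_\mu=\lambda=\lambda_2=\zeta=1$ and $\alpha=0$. Replace $\beta$ by $1$ in (1). Let
$$\mathcal X=\Big\{X:\sum_{i,j}|X_{ij}|\le1\Big\},\qquad\Theta^*=\frac1{20}\begin{pmatrix}1&2\\2&4\end{pmatrix},$$
and let each $p_{ij}(u)$ be $4\cos^2(2\pi u)$ on $[-\frac14,\frac14]$. Fix $\delta$ and let $T\to\infty$. Lemmas 1–3 do not depend on $\beta$, so we may work on $\mathcal E'$.

Since $\|\Theta^*\|=1/4$, eventually $\|M\|<1/2$, and then $\widehat\Theta=0$. The SVD may return the standard bases, in which case $P$ selects the $(2,2)$ entry.

The UCB index is convex, so it is maximized at a signed matrix unit $\pm E_{ij}$. The off-diagonal part of $V_t$ then comes from exploration alone. It is $O_{\mathbb P}(\sqrt{T_1})$, while the diagonal entries are at least $m$. The widths and $V_t^{-1}s_t$ are uniformly $o(1)$. From $\hat\theta_t=\theta^*-V_t^{-1}\Lambda\theta^*+V_t^{-1}s_t$ we obtain, uniformly in $t$,
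$$(\hat\theta_t)_j=\frac{(G_t)_{jj}}{(G_t)_{jj}+\Lambda_{jj}}\,\theta^*_j+o_{\mathbb P}(1).$$
For $t\le\lambda_\perp/4$, the index of the optimal action $E_{22}$ is at most $1/20+o_{\mathbb P}(1)$, whereas that of $E_{12}$ is $1/10+o_{\mathbb P}(1)$. Each such round after exploration therefore costs at least $1/10$. With probability at least $1-\delta-o(1)$, the regret is at least of order $\lambda_\perp\asymp T/\log T$. ∎
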